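# Lower bounds on supply scaling and on shrinking generalised flow networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of Radzik's $\tilde O(m^2n\log B)$ algorithm for maximum generalised flows, which combines supply scaling with shrinking of the residual network. For $400n\le m\le n^2$ and $m^7\le B\le m^{m/n}$, we construct networks on which every algorithm that sends flow along highest-gain paths, from nodes holding an $\Omega(1/m)$ share of the remaining supply, changes its labeling $\Omega(mn\log B/\log m)$ times. The running-time bound is therefore tight in this range, up to logarithmic factors. For $B\ge m^3$ we also consider arbitrary network modifications which remain valid when supplies are decreased. We show that Radzik's bound of $O((m/(kn))^2)$ arcs at supply $B^{-3kn}$ is optimal among all of them. For min-cost generalised flows, such modifications may have to keep $\Omega(m)$ arcs even within $B^{-\Omega(m)}$ of the optimum.

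## 1 Introduction

A generalised flow network carries a commodity which may grow or shrink in transit: an arc $e$ multiplies the amount sent through it by a gain factor $\gamma(e)$. Given arc capacities and node supplies, the maximum generalised flow problem asks how much can be brought to a sink. We write $n$ and $m$ for the numbers of nodes and arcs, and $B$ for a bound on the numerators and denominators of the input numbers. The notation $\tilde O$ omits factors polylogarithmic in $n$.

The first polynomial combinatorial algorithms are due to Goldberg, Plotkin and Tardos [2]. Goldfarb, Jin and Orlin [3] obtained the bound $\tilde O(m^3\log B)$ by supply scaling, with $O(m\log B)$ phases of $O(m)$ shortest-path computations each. Radzik [1] added a procedure Shrink, which leaves $O((m/(kn))^2)$ arcs once the remaining supply is at most $B^{-3kn}$. The whole computation then costs as much as $O(n\log B)$ phases on the full network, that is, $\tilde O(m^2n\log B)$ time.

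Végh [4] later gave a strongly polynomial algorithm, and Olver and Végh [5] reduced the strongly polynomial bound for capacitated networks to $\tilde O(m^3)$. Up to logarithmic factors, Radzik's bound is the smaller one when $\log B<m/n$. Interior-point methods give faster approximations [6] and a strongly polynomial algorithm for the min-cost problem [7].

We ask whether the method of [1] could give more, through a better choice of augmentations or through better network modifications. Our main result concerns the augmentations. For $m^7\le B\le m^{m/n}$, we show that supply scaling needs $\Omega(mn\log B/\log m)$ changes of the labeling. The order and sizes of the augmentations are arbitrary, and may be chosen with knowledge of an optimal flow. For all $B\ge m^7$, we also force $\Omega(\min\{m^2,n\log B/\log m\})$ phases before the network can be shrunk to $o(m)$ arcs. These phases are caused by steep falls of labels. Végh [4] calls this effect inflation, and remarks that he knows no examples of it.

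For the modifications, we allow the residual network to be replaced by any network, with new nodes and real data, which gives the correct optimal value for the current supplies and for all smaller ones. We show that for $B\ge m^3$ no such replacement beats Radzik's bound by more than a constant factor. Radzik also asked whether network modifications could help Wayne's algorithm [8] for min-cost generalised flows. We show that, for modifications of this kind, his size bound has no analogue with costs.

These are lower bounds on a method, not on the problem. In particular, they do not cover the algorithms of [4, 5], which relax complementary slackness or feasibility.

We know of no earlier lower bounds of these types for generalised flows. Reversing the flow on the same arcs many times goes back to Zadeh's examples [9] for min-cost flow algorithms without scaling. Our replacement networks are a form of mimicking networks [10], whose size has been bounded from below by rank arguments on cuts [11, 12]. We use instead the rank of the multiplicative group generated by the gain factors. We obtain very small supplies from the classical partial-fraction expansion. Very small differences between sums of fractions are also the obstacle in shortest paths with rational weights [13].

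## 2 Definitions

We mostly follow the notation of [1]. A network $G=(V,E,t,\gamma,u,\delta)$ has a sink $t$, gains $\gamma(e)>0$, capacities $u(e)\in[0,\infty]$, and supplies $\delta(v)\ge0$ for $v\ne t$. Multiple arcs are allowed. Each arc $e$ has a reverse arc $\bar e$ of gain $1/\gamma(e)$, and both are counted in $m$. When describing a network we list one arc of each pair. Its reverse has capacity zero unless we say otherwise.

A *flow* $f$ satisfies $f(\bar e)=-\gamma(e)f(e)$ and $f(e)\le u(e)$, and leaves a non-negative *residual supply*
$$\delta_f(v)=\delta(v)-\sum_{e\text{ leaving }v}f(e)$$
at each $v\neq t$. Its *value* is the net amount entering $t$. The *residual network* $G_f$ has supplies $\delta_f$ and capacities $u_f=u-f$. An arc is *residual* if $u_f(e)>0$, and *active* if both it and its reverse are residual. A flow is *basic* if the active pairs form a forest in which each tree has at most one node that is the sink or has positive residual supply.

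A *labeling* is a function $\mu:V\to(0,\infty)$ with $\mu(t)=1$. For an arc $e$ from $v$ to $w$, let $\gamma_\mu(e)=\gamma(e)\mu(w)/\mu(v)$. The *re-labeled* supply of $v$ is $\delta_f(v)\mu(v)$, and the re-labeled capacity of $e$ is $u_f(e)\mu(v)$. The total re-labeled supply is denoted by $\Delta_{f,\mu}$. An arc is *tight* if $\gamma_\mu(e)=1$, and *admissible* if it is tight and residual. Paths need not be simple.

A labeling *fits* $f$ if $\gamma_\mu(e)\le1$ for all residual arcs. For an arc whose reverse has capacity zero, this gives
$$f(e)>0\ \Rightarrow\ \gamma_\mu(e)\ge1,\qquad f(e)<u(e)\ \Rightarrow\ \gamma_\mu(e)\le1. \tag{1}$$
A flow with a fitting labeling $\mu$ is *maximal*, and its value is within $\Delta_{f,\mu}$ of the optimum. In our examples every node has a path of infinite capacity to $t$. The *canonical labeling* of a maximal flow assigns to each node the highest gain of a residual path to $t$. It is the pointwise smallest fitting labeling, and we write $\Delta_f$ for its total re-labeled supply.

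An arc is *large* if its canonically re-labeled capacity exceeds $\Delta_f$, and *small* otherwise. For a basic maximal flow $f$, procedure Shrink modifies $G_f$ in three steps.

1. It contracts the pairs in which both arcs are large.
2. It takes paths whose arcs have equal positive re-labeled capacities and large reverses, and whose inner nodes have no supply and differ from $t$. It moves the capacity of each such path to a new *shortcut* arc between its ends.
3. It by-passes and deletes the *free* nodes. A node other than $t$ is free if it has no supply and each pair at it consists of a large arc and an arc of capacity zero.

Of several parallel large arcs, only one of highest gain is kept. The procedure rests on the fact that large arcs are not saturated later [1, Section 4]. As in the analysis in [1], each call is applied to a residual network of the input network.

**Theorem 1 (Radzik [1]).** *Let $m\le n^2$, $B\ge n$ and $1\le k\le m/n$. If $f$ is a basic maximal flow and $\Delta_f\le B^{-3kn}$, then Shrink returns a network with $O((m/(kn))^2)$ arcs.*

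From now on $n$ is sufficiently large and $400n\le m\le n^2$. An *$(n,m,B)$-network* has at most $n$ nodes and $m$ arcs, and its finite data are ratios of integers not exceeding $B$.

## 3 Scaling steps and substitute networks

**Steps and phases.** Let $K\ge1$ be an integer and let $\mu$ fit $f$. A node is *heavy* if its re-labeled supply is at least $\Delta_{f,\mu}/K$. A *$K$-step* chooses any labeling $\mu$ which fits the current flow $f$, and replaces $f$ with another flow. The only restriction is that each arc whose flow increases is active, or lies on an admissible path starting at a heavy node. Active arcs are tight, so a step changes only tight arcs, and $\mu$ fits the new flow as well.

A *$K$-phase* is a sequence of $K$-steps which use canonical labelings and share a *chunk size* $\rho$ in the following sense. At each step $\Delta_f\le K\rho$, and each arc whose flow increases is active, or lies on an admissible path to $t$ from a node with re-labeled supply at least $\rho$.

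A phase of supply scaling in [1, 3] fixes a chunk size of order $\Delta_f/m$, and sends chunks along highest-gain paths from nodes which hold them. We count supply stored at an arc as residual supply of the end node at which it waits. Such a phase is a $K$-phase with $K=O(m)$, and each of its iterations is a $K$-step. Making a flow basic, by pushing along cycles and paths of active arcs, is also a $K$-step. The scaling continues until $\Delta_f<B^{-m}$.

**Substitutes.** For $0\le z\le\delta_f$, let $\Phi(z)$ be the optimal value in $G_f$ when its supplies are replaced with $z$. A *substitute* for $G_f$ is a network $H$ with arbitrary real data which contains the nodes $v$ with $\delta_f(v)>0$, together with conversion factors $\kappa(v)>0$. We require that for every $0\le z\le\delta_f$, network $H$ with supplies $\kappa(v)z(v)$ at these nodes has optimal value $\Phi(z)$.

Shrink returns a substitute, because decreasing the supplies keeps large arcs large and creates no new supply nodes. We call $f$ *incompressible* if every substitute for $G_f$ has at least $m/200$ arcs.

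In the *min-cost* version, each arc has a cost per unit entering it, refunded when the flow is cancelled. The objective is the value of the flow minus its cost, and substitutes may have costs too.

In the next two theorems, $B\ge(2Km)^3$ and $\beta=\lfloor\log B/\log(2Km)\rfloor$.

**Theorem 2.** *There is an $(n,m,B)$-network, in which the zero flow is basic and maximal, with the following property. Every sequence of $K$-steps from the zero flow to a flow with $\Delta_f<1$ contains $\Omega(m\min\{m,n\beta\})$ steps which start from an incompressible flow and use a different labeling from the preceding step.*

**Theorem 3.** *There is an $(n,m,B)$-network, in which the zero flow is basic and maximal, with the following property. Every sequence of $K$-phases from the zero flow to a flow with $\Delta_f<1$ contains $\Omega(\min\{m^2,n\beta\})$ phases which start from an incompressible flow.*

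**Corollary 1.** *Let $m^7\le B\le m^{m/n}$. On some $(n,m,B)$-network, the algorithm of [1] performs $\Omega(mn\log B/\log m)$ shortest-path computations on networks with $\Omega(n)$ nodes and $\Omega(m)$ non-parallel arcs, however often Shrink is called. If each computation reads its whole network, then the running time is $\Omega(m^2n\log B/\log m)$.*

**Theorem 4.** *Let $B\ge m^3$ and let $k$ be an integer with $1\le k\le m/(400n)$. There is an $(n,m,B)$-network with a basic maximal flow $f$ such that $\Delta_f\le B^{-3kn}$ and every substitute for $G_f$ has at least $(m/(400kn))^2$ arcs. The network has no multiple arcs, and its supplies and finite capacities are integers.*

For larger $k$, the bound in Theorem 1 is a constant.

**Theorem 5.** *Let $B\ge m^3$. There is an $(n,m,B)$-network with costs which has a basic incompressible flow within $B^{-m/300}$ of the optimum. This flow leaves residual supply at only two nodes.*

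All our bounds on substitutes come from the following lemma.

**Lemma 1.** *Let $H$ be a substitute for $G_f$, and let $\Gamma$ be the multiplicative group generated by the gains of $H$.*

*(a) Suppose there are no costs, and let one supply vary while the others are fixed. If $\Phi$ has positive slopes $\alpha$ and $\alpha'$ on two intervals, then $\alpha/\alpha'\in\Gamma$.*

*(b) Allow costs, and let two supplies $z_1,z_2$ vary while the others are fixed. Call $\alpha>0$ a crease if $\Phi$ is non-differentiable along a segment of a line $\alpha z_1+z_2=\mathrm{const}$ in the interior of the range. If $\alpha$ and $\alpha'$ are creases, then $\alpha/\alpha'\in\Gamma$.*

**Proof.** Consider a system of equations of the forms $\eta(v)=0$ and $\eta(v)=\gamma(e)\eta(w)$, where $e$ is an arc of $H$ from $v$ to $w$. Restricting a solution to one connected component of the arcs used, and setting it to zero elsewhere, gives another solution. So if the solution space has dimension one, then the non-zero entries of a solution lie in one component, and their ratios belong to $\Gamma$.

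Write the problem on $H$ as a linear program with one equation and one slack variable for each node other than the sink. Dual feasibility of a basis does not depend on the supplies. Hence the range of supplies is covered by finitely many polyhedra, on each of which one basis is optimal and $\Phi$ is affine.

In case (a), the slope on such a polyhedron is $\kappa(v)\eta(v)$, where $\eta$ is the dual basic solution, extended by $\eta(t)=1$. The basic columns give a system of the above form whose solution space is spanned by $\eta$. Thus each positive slope lies in $\kappa(v)\Gamma$.

In case (b), the segment lies on a boundary line of one of the polygons covering the range of $(z_1,z_2)$. This line has normal $(\kappa(v_1)\eta(v_1),\kappa(v_2)\eta(v_2))$, where $\eta$ is a row of an inverse basis matrix. The row is orthogonal to all basic columns but one. With $\eta(t)=0$, it again spans the solution space of a system of the above form. Thus each crease lies in $(\kappa(v_1)/\kappa(v_2))\Gamma$. ∎

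One gain from each pair of arcs suffices to generate $\Gamma$. So if $\Gamma$ contains $r$ multiplicatively independent numbers, then $H$ has at least $2r$ arcs.

## 4 A network on which supply scaling is slow

The network has two sides, joined by a core of $\Omega(m)$ thin arcs. Supply is released on the two sides alternately, in rapidly decreasing portions. The scaling rule prevents a portion from being released before the previous one has started to drain. This forces the ratio of the labels of the sides to swing back and forth, and each swing reverses the core one arc at a time.

**Parameters.** Let $X_1$ and $X_0$ be sets of $\lfloor n/10\rfloor$ and $\lceil m/(10n)\rceil$ nodes, and let $M=|X_0||X_1|$. Then $m/200\le M\le m/50$. For an integer $J$ with $1\le J\le\min\{M,\beta-2\}$, put
$$\Lambda=2Km,\qquad W=\Lambda^{J+2},\qquad b=\lfloor\beta/(J+2)\rfloor .$$
Let $R$ be the largest even integer not exceeding $\min\{m,nb\}/20$.

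Let $q_1<\dots<q_M$ consist of the first $M-J$ primes, which are below $\Lambda^2$, and one prime from each interval $(\Lambda^j,2\Lambda^j]$ with $2\le j\le J+1$. Any two of the last $J$ primes differ by a factor of at least $Km$. We have
$$W\ge8q_M,\qquad W\ge4KR,\qquad W\le W^b\le B .$$
Put $\theta=1-1/W$, $\lambda_i=W^{R-i}$ and $c_i=\lambda_i^2$.

**The network.** There are two *sources* $s_0,s_1$, each with supply $R$, and no other supplies. There are three *chains* $A_0,A_1,T$, each with nodes at levels $0,1,\dots,\lfloor3R/b\rfloor$. Consecutive nodes of a chain are joined by a pair of arcs of gain 1, both of infinite capacity. The sink is level 0 of $T$. Subscripts which refer to a side, as in $s_i$, $A_i$ and $X_i$, are read modulo 2. The remaining arcs are as follows.

| Arcs | Ends | Gain | Capacity |
|---|---|---|---|
| *feed* $i$, $1\le i\le R$ | $s_i\to A_i$ | $c_i$ | $1$ if $i\le R-2$, otherwise $\infty$ |
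| *drain* $i$, $i=-1,0$ | $A_i\to T$ | $\lambda_i$ | $1$ |
| *drain* $i$, $1\le i\le R$ | $A_i\to T$ | $\lambda_i$ | $c_i$ if $i\le R-2$, otherwise $\infty$ |
| two *ties* for each $x\in X_\sigma$ | $A_\sigma\to x$ and $x\to A_\sigma$ | $\theta$ | $\infty$ |
| *core arc* $e_j$, $1\le j\le M$ | one for each pair in $X_1\times X_0$ | $1/q_j$ | $1/W$ |

For $i\ge1$, feed $i$ and drain $i$ meet $A_i$ at level $\lfloor2(R-i)/b\rfloor$, and the drain enters $T$ at level $\lfloor3(R-i)/b\rfloor$. For $i\le0$, drain $i$ goes from level 0 to level $\lfloor(R-i)/b\rfloor$. The ties meet level 0.

The chains serve only to keep the numbers small. Measure the commodity at level $l$ in units of $W^{bl}$. The gains and finite capacities of the chain arcs, feeds and drains then become powers $W^r$ with $|r|\le b$. The other data are ratios of integers not exceeding $W$. Each chain has at most $3n/20+1$ nodes, so we obtain an $(n,m,B)$-network.

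A change of units affects no re-labeled quantity, and we keep the original units in the analysis. No cycle of positive-capacity arcs has gain above 1, and only the chain arcs are initially active. Hence the zero flow is basic and maximal.

A fitting labeling is constant on each chain. Let $\mu_\sigma$ be its value on $A_\sigma$, and let $S_\sigma$ be the total re-labeled supply in $A_\sigma\cup X_\sigma$. Let $\mathrm{in}_\sigma$ be the amount delivered to $A_\sigma$ by its feeds, and $\mathrm{out}_\sigma$ the amount entering its drains. Put $C_{-1}=C_0=0$ and $C_i=C_{i-2}+c_i$. For $i\le R-2$, the feeds of side $i$ with indices up to $i$ can deliver $C_i$ in total, while its drains with indices up to $i$ can take $C_i+1$.

**Lemma 2.** *Let $\mu$ fit $f$.*

*(a) On each side at most one feed is tight, and if a feed is non-empty, then all earlier feeds of that side are saturated. The same holds for drains.*

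*(b) At most one core arc is tight. If $e_j$ is tight, then $\theta^2\le q_j\mu_1/\mu_0\le\theta^{-2}$. All core arcs are empty if $\mu_1\ge W\mu_0$, and all are saturated if $\mu_0\ge W\mu_1$.*

*(c) $|S_\sigma/\mu_\sigma-(\mathrm{in}_\sigma-\mathrm{out}_\sigma)|\le1/2$.*

**Proof.** Part (a) follows from (1), since the gains decrease strictly with the index.

The ties give $\theta\mu_\sigma\le\mu(x)\le\mu_\sigma/\theta$ for $x\in X_\sigma$. So $\gamma_\mu(e_j)$ is within a factor $\theta^{-2}$ of $\mu_0/(q_j\mu_1)$. If $e_j$ and $e_{j'}$ were both tight, with $j<j'$, then
$$1-1/q_M\ge q_j/q_{j'}\ge\theta^4\ge1-4/W,$$
contrary to $W\ge8q_M$. The other claims in (b) follow from the same estimate and (1).

Chain arcs and non-empty ties are tight, so they conserve re-labeled flow. The core changes $S_\sigma$ by at most $(M/W)\mu_\sigma/\theta\le\mu_\sigma/2$. This proves (c). ∎

**Lemma 3.** *Let $\mu$ fit $f$ and let $-1\le i\le R-2$.*

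*(a) If drain $i$ is saturated, then feed $i+2$ is non-empty.*

*(b) If $i\ge1$ and drain $i$ is empty, then $\Delta_{f,\mu}\ge c_i\mu_i/2$.*

**Proof.** In case (a), $\mathrm{out}_i\ge C_i+1$. Since $S_i\ge0$, Lemma 2(c) gives $\mathrm{in}_i>C_i$. Some feed of this side with index above $i$ is therefore non-empty, and by Lemma 2(a) so is feed $i+2$.

In case (b), $\mathrm{out}_i\le C_{i-2}+1$. If feed $i$ is saturated, then $\mathrm{in}_i\ge C_i$ and $S_i\ge(c_i-3/2)\mu_i\ge c_i\mu_i/2$. Otherwise the later feeds of this side are empty, so $s_i$ has residual supply at least 1, and $\mu(s_i)\ge c_i\mu_i$ by (1). ∎

**Lemma 4.** *Let $3\le i\le R-2$. Suppose that feed $i$ is empty in $f$, and that a $K$-step with labeling $\mu$ puts flow on it. Then $\mu_i=\lambda_{i-2}$, $\mu_{i-1}\le\lambda_{i-1}$, and feed $i-1$ is non-empty in $f$.*

**Proof.** Feed $i$ is not active, so it lies on an admissible path from a heavy node. No admissible arc enters $s_i$, because the reverse of feed $i$ is not residual and the other feeds of $s_i$ are not tight. Hence $s_i$ itself is heavy, and
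$$\Delta_{f,\mu}\le KR\,c_i\mu_i\le Wc_i\mu_i/4. \tag{2}$$
Since $c_{i-2}=W^2c_i$, Lemma 3(b) shows that drain $i-2$ is non-empty. By Lemma 3(a) it is not saturated. It is therefore tight, and $\mu_i=\lambda_{i-2}$.

Now (2) reads $\Delta_{f,\mu}\le c_{i-1}\lambda_{i-1}/4$. If drain $i-1$ were empty, then $\mu_{i-1}\ge\lambda_{i-1}$, and Lemma 3(b) would give $\Delta_{f,\mu}\ge c_{i-1}\lambda_{i-1}/2$. So this drain is non-empty, and $\mu_{i-1}\le\lambda_{i-1}$. Drain $i-3$ is then saturated, so feed $i-1$ is non-empty by Lemma 3(a). ∎

Call a maximal flow *early* if feeds $R-3$ and $R-2$ are empty. In an early flow each source has residual supply at least $R/2$ and canonical label at least 1. In particular, $\Delta_f\ge1$.

**Lemma 5.** *Every early flow $f$ is incompressible.*

**Proof.** Let $i=R-3$, which is odd. For $1\le j\le M$ and $0<\xi<1/W$, define a flow $g$ in $G$ as follows. Saturate the feeds with indices below $i$, the drains with indices below $i-1$, and the arcs $e_1,\dots,e_{j-1}$. Put $\xi$ on $e_j$. Then use feed $i$, drain $i-1$, the chains, the ties into $X_1$ and the ties out of $X_0$ to leave no supply outside the sources. This requires feed $i$ to deliver an amount in $(1,2)$, and drain $i-1$ to take an amount in $(c_{i-1}-1,c_{i-1})$, so $g$ respects the capacities.

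Give $A_0$, $X_0$, $X_1$ and $A_1$ the labels
$$\lambda_{i-1},\qquad\theta\lambda_{i-1},\qquad\theta\lambda_{i-1}/q_j,\qquad\theta^2\lambda_{i-1}/q_j,$$
respectively, and put $\mu(s_0)=c_{i-1}\mu_0$ and $\mu(s_1)=c_i\mu_1$. The ties in use, feeds $i-1$ and $i$, and drain $i-1$ are tight. Also $\gamma_\mu(e_l)=q_j/q_l$ and $\lambda_i<\mu_1<\lambda_{i-2}$. Hence $\mu$ fits $g$.

Let $z=\delta_f-\delta_g$. Every feed used by $f$ is saturated by $g$, so $0\le z\le\delta_f$. In $G_f$ with supplies $z$, the flow $g-f$ is maximal and leaves no supply, so it is optimal. Only the coordinate $z(s_1)$ depends on $j$ and $\xi$. As $\xi$ varies, $\Phi$ has slope $c_i\theta^2\lambda_{i-1}/q_j$ in this coordinate.

By Lemma 1(a), the group of any substitute contains the independent numbers $q_j/q_1$ for $2\le j\le M$. The substitute thus has at least $2(M-1)\ge m/200$ arcs. ∎

**Proof of Theorem 2.** The zero flow is early and the final flow is not. Cut the sequence after the first step which produces a flow that is not early. By Lemma 4 this step cannot put flow on feed $R-2$, so it puts flow on feed $R-3$.

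Let $\tau_i$ be the first step which puts flow on feed $i$. Repeated use of Lemma 4 gives $\tau_3<\tau_4<\dots<\tau_{R-3}$. For $3\le i\le R-4$, let *round* $i$ consist of the steps $\tau_i,\dots,\tau_{i+1}-1$. All these steps start from early flows, which are incompressible.

At step $\tau_i$ we have $\mu_i\ge W\mu_{i-1}$. By Lemma 2(b), all core arcs are then empty if $i$ is odd, and all are saturated if $i$ is even. Hence each round changes the flow on every core arc. A step changes only tight arcs, and a fitting labeling makes at most one core arc tight. So each round uses at least $M$ different labelings, and the rounds contain at least $(R-6)(M-1)$ changes of labeling.

Take $J=1$. Then $b=\lfloor\beta/3\rfloor$ and $R=\Omega(\min\{m,n\beta\})$, which gives the theorem. ∎

**Proof of Theorem 3.** Define the rounds as above, now for general $J$. Canonical labels never increase, because the labeling of a step also fits the resulting flow. Lemma 4, applied at $\tau_i$ and at $\tau_{i+1}$, therefore shows that $\mu_{i-1}=\lambda_{i-1}$ throughout round $i$.

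For each round and each of the last $J$ primes $q_j$, *mark* the first step of the round which changes the flow on $e_j$. At a marked step of round $i$, Lemma 2(b) shows that $\mu_i$ is within a factor $\theta^{-2}$ of $\lambda_{i-1}/q_j$ if $i$ is odd, and of $\lambda_{i-1}q_j$ if $i$ is even. In both cases
$$\lambda_i<\mu_i<\lambda_{i-2}. \tag{3}$$
Thus drain $i-2$ is saturated, drain $i$ is empty, and no drain of side $i$ is tight. We claim that the chunk size at this step satisfies
$$c_i\mu_i/(2K)\le\rho\le R\,c_i\mu_i. \tag{4}$$

The lower bound follows from Lemma 3(b). For the upper bound, let $Z=\{s_i\}\cup A_i\cup X_i$. The only tight pair between $Z$ and its complement is that of $e_j$, and this pair is not yet active. Its one admissible arc lies on an admissible path to $t$ from a node with re-labeled supply at least $\rho$. This node must belong to $Z$.

Feed $i+2$ is still empty and drain $i-2$ is saturated, so $S_i\le c_i\mu_i$ by Lemma 2(c). Feed $i$ is non-empty by Lemma 3(a), so $\mu(s_i)\le c_i\mu_i$. Every node of $Z$ therefore has re-labeled supply at most $Rc_i\mu_i$, and (4) follows.

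For two marked steps in the same round, the values $c_i\mu_i$ differ by a factor of at least $\theta^4Km>2KR$. For marked steps in different rounds, (3) shows that they differ by a factor greater than $W>2KR$. By (4), no phase contains two marked steps. So at least $(R-6)J$ phases start from early flows.

Take $J=\min\{M,\beta-2\}$. Since $b\ge\beta/(6J)$, we have $RJ=\Omega(\min\{mJ,n\beta\})$. Either $J=M$ or $mJ\ge n\beta$, and in both cases the theorem follows. ∎

**Proof of Corollary 1.** Use the network of Theorem 2 with $K=O(m)$. In the given range of $B$ we have $B\ge(2Km)^3$, $n\beta\le m$ and $\beta=\Omega(\log B/\log m)$. It remains to check what Shrink does at a basic early flow $f$. For the canonical labeling,
$$\Delta_f\ge S_\sigma+2\mu(s_\sigma)\quad\text{and}\quad\mu(s_\sigma)\ge\mu_\sigma .$$
It follows that these arcs are small.

- The core arcs, their reverses, and the reverses of ties. At most one tie at a node $x\in X_\sigma$ is non-empty, and its flow is accounted for by the supply and the core arcs at $x$. So all these arcs have re-labeled capacity at most $S_\sigma+\mu_\sigma/2$, where $\sigma$ is the side of the tail.
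- The finite feeds and the reverses of active feeds. Their re-labeled capacities are at most $\mu(s_\sigma)$.
- The finite drains. Let drain $i$ be unsaturated. If $i\le0$ or feed $i$ is saturated, then the re-labeled capacity of the drain is at most $(C_i+1-\mathrm{out}_i)\mu_i\le S_i+3\mu_i/2$. Otherwise it is at most $c_i\mu_i\le\mu(s_i)$.

The infinite feeds are empty, and by Lemma 3(a) so are the infinite drains. Hence only the chains are contracted, and no shortcut path uses a feed, a core arc or a reverse of one. No node is free: the sources have supply, the nodes of $X_0\cup X_1$ meet core arcs, and each of $A_0,A_1$ meets an empty finite feed. The returned network $H$ thus contains the whole core.

Expand each later flow in $H$ to $G$, by routing it through the chains and along the shortcut paths. A residual arc of $H$ expands to a residual path of the same gain. Moreover, the canonical labeling in $H$ fits the expanded flow. Indeed, a discarded large arc is dominated by a retained one. If an arc of a shortcut path $P$ is residual in $G$ but not in $H$, then the shortcut arc is residual. It forms a residual cycle of gain 1 with the large reverse arcs of $P$, so all arcs of $P$ are tight.

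Thus the canonical labelings agree, and admissible paths expand to admissible paths. Until the flow ceases to be early, every iteration is a $K$-step in $G$, and the count in the proof of Theorem 2 applies. ∎

## 5 Size of a substitute near the optimum

In this section we prove Theorems 4 and 5. We use cancellation among $\Theta(kn)$ fractions to give a node a prescribed tiny supply, or a tiny residual capacity to the sink. We then join such nodes by arcs whose gains no substitute can omit.

Let $B\ge m^3$ and $1\le k\le m/(400n)$. Put $d=32k\lfloor n/4\rfloor$, so that $7kn\le d\le8kn\le m$. By Chebyshev's estimates there are distinct primes $p_1,\dots,p_d$ in $(\sqrt B,B]$. Let $Q$ be their product, and let $\varepsilon=1/Q\le B^{-7kn/2}$.

**Lemma 6.** *For each integer $r$ with $0<|r|<\sqrt B$, there are integers $1\le a_l<p_l$ and $1\le N_r\le d$ such that $\sum_{l=1}^d a_l/p_l=N_r+r\varepsilon$.*

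**Proof.** Choose $a_l$ so that $a_lQ/p_l\equiv r\pmod{p_l}$. Then $\sum_l a_lQ/p_l\equiv r\pmod Q$, which gives the equation with an integer $N_r$. The sum lies between $1/B$ and $d$, and $|r|\varepsilon<1/B$, so $1\le N_r\le d$. ∎

**Producing small supplies.** Let $h$ be an integer with $2\le h\le m/(200kn)$. Take *terminals* $x_1,\dots,x_h$ of type $r=2h$, and $y_1,\dots,y_h$ of type $r=-1$. A terminal of type $r$ has an *exit* arc to $t$, of gain 1 and capacity $N_r$. It also has $32k$ *helpers*, each with an arc to it of gain 1 and infinite capacity.

There are $\lfloor n/4\rfloor$ *suppliers*, each with supply $64kh$ and an arc of capacity 1 to every helper. The $d$ arcs entering the helpers of a terminal get the gains $a_l/p_l$ given by Lemma 6 for its type. Finally, add a node $o$, an arc to $o$ from every other node except $t$, and an arc from $o$ to $t$. These arcs have gain $1/B$ and infinite capacity. Since $hk\le m/(200n)\le n/200$, we have used at most $3n/5$ nodes and $m/5$ arcs.

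Let $f$ saturate the arcs from suppliers to helpers, pass everything to the terminals, and send as much as possible through their exits. Each $x_i$ is left with supply $2h\varepsilon$, and no other node has supply. The exit of each $x_i$ is saturated, and the exit of each $y_j$ has residual capacity $\varepsilon$. The active pairs join helpers to their terminals and the nodes $y_j$ to $t$, so $f$ is basic.

Label $o$ with $1/B$, the suppliers with $1/B^2$, and all other nodes with 1. This labeling fits $f$. It still fits if we add new nodes of label 1, and empty arcs of gain at most 1 between nodes of label 1. Hence, also after such additions,
$$\Delta_f\le2h^2\varepsilon\le B^{-3kn}. \tag{5}$$
The only residual arc leaving a supplier goes to $o$. So a simple residual path from a terminal to $t$ through $o$ has gain at most $1/B$. Every other simple residual path from a terminal to $t$ avoids the suppliers and ends with the exit of some $y_j$.

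**Proof of Theorem 4.** Take $h=\lfloor m/(200kn)\rfloor$, and choose $h^2$ distinct odd primes $q_{ij}\le B$. For all $i$ and $j$, add an arc from $x_i$ to $y_j$ of infinite capacity and gain
$$\gamma_{ij}=2^{\lfloor\log_2q_{ij}\rfloor}/q_{ij}\in(1/2,1).$$
The result is an $(n,m,B)$-network of the required kind, and (5) holds.

Let the supply of $x_i$ grow from 0 to $2h\varepsilon$, with all other supplies equal to zero. An optimal flow fills the exits of the nodes $y_j$ in decreasing order of $\gamma_{ij}$. Each exit absorbs $\varepsilon/\gamma_{ij}<2\varepsilon$ of the supply, so all of $\gamma_{i1},\dots,\gamma_{ih}$ occur as slopes of $\Phi$.

By Lemma 1(a), the group of any substitute contains $\gamma_{ij}/\gamma_{i1}$ for all $i$ and all $j\ge2$. These numbers are independent, since each involves a prime $q_{ij}$ which occurs in no other. The substitute therefore has at least $2h(h-1)\ge h^2\ge(m/(400kn))^2$ arcs. ∎

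**Remark 1.** Once $\Delta_f<B^{-m}$, one ordinary maximum flow on the canonically tight arcs completes the computation [1, Theorem 1; 2]. The exponent here cannot be replaced by $o(m)$. Taking $k=\lfloor m/(400n)\rfloor$ above gives $h^2\varepsilon<\Delta_f\le B^{-m/300}$. The tight arcs can deliver at most $h\varepsilon$, so they leave some supply which could still be sent through $o$.

**Proof of Theorem 5.** Take $h=2$ and $k=\lfloor m/(400n)\rfloor$ in the construction preceding (5). Add two sets $X$ and $Y$ of $\lfloor\sqrt m/10\rfloor$ nodes each, and let $M=|X||Y|\ge m/200$. Add arcs of gain 1 from $x_1$ to each node of $X$, from each node of $Y$ to $y_1$, and from $x_2$ to $y_1$. Add also all $M$ arcs from $X$ to $Y$. The $j$-th of them has gain $\gamma_j=1/q_j$ and cost $\gamma_j^2/2$, where $q_j$ is the $j$-th prime. All new capacities are infinite, and all other costs are zero. Since $2q_M^2<B$, this is an $(n,m,B)$-network.

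No residual arc has negative cost. By (5), $f$ is within $B^{-3kn}\le B^{-m/300}$ of the optimum. Moreover, for supplies $z_1$ and $z_2$ at $x_1$ and $x_2$, some optimal flow in $G_f$ is a sum of flows along simple paths to $t$.

Fix $j$, and let $\nu$ be close enough to $\gamma_j$. Charge $1-\nu$ for each unit which uses the exit of $y_1$. The charges total at most $(1-\nu)\varepsilon$. After charges and costs, a unit sent from $x_1$ through the $l$-th arc and this exit earns
$$\gamma_l\nu-\gamma_l^2/2=\nu^2/2-(\gamma_l-\nu)^2/2 .$$
This is largest for $l=j$, and it then exceeds the at most $1/B$ obtainable through $o$. A unit at $x_2$ earns at most $\nu$. Therefore
$$\Phi(z_1,z_2)\le(\gamma_j\nu-\gamma_j^2/2)z_1+\nu z_2+(1-\nu)\varepsilon. \tag{6}$$

On the segment $\gamma_jz_1+z_2=\varepsilon$, $0<z_1<\varepsilon$, the right-hand side equals $\varepsilon-\gamma_j^2z_1/2$ for every such $\nu$. This value is attained by sending $z_1$ through the $j$-th arc and $z_2$ directly to $y_1$. So at each point of the segment, (6) gives supporting planes with different gradients, and $\gamma_j$ is a crease.

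By Lemma 1(b), the group of any substitute contains $q_j/q_1$ for $2\le j\le M$. The substitute thus has at least $2(M-1)\ge m/200$ arcs. ∎

## 6 Further questions

The bound in Theorem 2 stops growing at $m^2$. For larger $B$, can a natural rule for selecting heavy nodes be forced to make $\Omega(m)$ changes of labeling in each of $\Omega(m^2)$ phases?

Theorem 4 uses a different network for each $k$. Is there one computation which meets the bound of Theorem 1, up to a constant factor, for all $k$ at once?

A substitute has to remain correct when supplies are decreased. Can efficient modifications which use the exact values of the small supplies shrink a min-cost generalised flow network, in spite of Theorem 5?

## References

1. T. Radzik. Improving time bounds on maximum generalised flow computations by contracting the network. *Proc. ICALP 2002*, LNCS 2380. Full version in *Theoret. Comput. Sci.* 312 (2004). Section and theorem numbers refer to the conference version.
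2. A. V. Goldberg, S. A. Plotkin and É. Tardos. Combinatorial algorithms for the generalized circulation problem. *Math. Oper. Res.* 16 (1991).
3. D. Goldfarb, Z. Jin and J. B. Orlin. Polynomial-time highest-gain augmenting path algorithms for the generalized circulation problem. *Math. Oper. Res.* 22 (1997).
4. L. A. Végh. A strongly polynomial algorithm for generalized flow maximization. *Math. Oper. Res.* 42 (2017).
5. N. Olver and L. A. Végh. A simpler and faster strongly polynomial algorithm for generalized flow maximization. *J. ACM* 67 (2020).
6. S. Jiang, M. Kapralov, L. Li and A. Sidford. Generalized flow in nearly-linear time on moderately dense graphs. arXiv:2510.17740.
7. D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. A. Végh. A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. *Proc. STOC 2024*.
8. K. D. Wayne. A polynomial combinatorial algorithm for generalized minimum cost flow. *Math. Oper. Res.* 27 (2002).
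9. N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Math. Programming* 5 (1973).
10. T. Hagerup, J. Katajainen, N. Nishimura and P. Ragde. Characterizing multiterminal flow networks and computing flows in networks of small treewidth. *J. Comput. System Sci.* 57 (1998).
11. R. Krauthgamer and I. Rika. Mimicking networks and succinct representations of terminal cuts. *Proc. SODA 2013*.
12. A. Khan, P. Raghavendra, P. Tetali and L. A. Végh. On mimicking networks representing minimum terminal cuts. arXiv:1207.6371.
13. A. Karczmarz, W. Nadara and M. Sokołowski. Exact shortest paths with rational weights on the word RAM. *Proc. SODA 2024*.
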